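# The Price of an Unknown Link Function: Minimax-Optimal Offline Preference-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based reinforcement learning usually assumes a known link function, which turns a difference of returns into a preference probability. This paper determines the cost of dropping that assumption when comparisons are collected offline and the reward lies in a general class $\mathcal F$. The cost is governed by one number, the *rigidity* $\gamma\in[0,1]$, which depends on neither the link nor the class. Finding an $\epsilon$-optimal policy takes $\Theta(\log|\mathcal F|/(\gamma\epsilon^2))$ comparisons of single trajectories, against $O(\log|\mathcal F|/\epsilon^2)$ with a known link. The upper bound holds even if every label comes from a different link, and the factor $1/\gamma$ is necessary for reward recovery around every instance. We also show that a Poincaré inequality for the returns implies rigidity. In particular, an unknown link costs only a universal constant when returns are log-concave. Finally, we assume only that preferences favor the better side. Single trajectories then no longer suffice, but for returns with a regular density, batches of two do, with sample complexity $\Theta(\log|\mathcal F|/\epsilon^3)$.

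## 1 Introduction

Reward functions are hard to write down, so reinforcement learning (RL) increasingly relies on comparisons between trajectories (Christiano et al., 2017). In the usual pipeline, a behavior policy generates pairs of trajectories and each pair is labeled once. A policy is then trained from the labels, either through a reward model or directly (Rafailov et al., 2023).

**Link Function.** The theory of this pipeline assumes that
$$\mathbb P(\tau_1\succ\tau_0)=\sigma\big(r(\tau_1)-r(\tau_0)\big)$$
for a known $\sigma$ (Zhu et al., 2023; Zhan et al., 2024). Under stochastic transitions, ranking policies requires the sizes of return differences, and these are read off through $\sigma$. When $\sigma$ is unknown, the optimal policy can be unidentifiable (Wang et al., 2023).

Zhang and Ying (2025) address this problem with `Sign-SZPO`, which compares batches of $D$ trajectories. It reaches a stationary policy up to an error term whose general bound vanishes only as $D\to\infty$. Kallus (2025) learns from single pairs. His orthogonalized learner has a near-parametric rate, under identification and smoothness conditions imposed on every member of the function class. This leaves a basic question:

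> *When can a globally near-optimal policy be learned from ordinary preference data without the link function, and how many more comparisons does it take?*

### 1.1 Our Contributions

Let $C$ be a coverage coefficient, $H$ the range of the returns, and $1/\kappa$ the sensitivity of the evaluators. The table gives the number of comparisons needed for an $\epsilon$-optimal policy when $\epsilon$ is small.

| Feedback | $D$ | Comparisons | Reference |
|---|---|---|---|
| Known link | 1 | $O(\kappa^2C\log\lvert\mathcal F\rvert/\epsilon^2)$ | Zhan et al. (2024) |
| Unknown, varying links | 1 | $\Theta(\kappa^2C\log\lvert\mathcal F\rvert/(\gamma\epsilon^2))$ | Theorems 1 and 2 |
| Correct sign only | 1 | impossible | Theorem 3 |
| Correct sign only | 2 | $\Theta(\kappa^2H\log\lvert\mathcal F\rvert/\epsilon^3)$ | Theorem 3 |

The last two rows concern constant coverage and returns whose density is bounded above and below. Both new upper bounds are non-asymptotic and are attained by one algorithm, *Link-Free Elimination* (`LiFE`).

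The rigidity $\gamma$ can be bounded from the return distribution alone. For independent trajectories whose return has variance $v$ and Poincaré constant $c_P$, Proposition 1 gives
$$1/\gamma\le 1+8c_P/v .$$
This covers all log-concave returns and Lipschitz control systems driven by Gaussian noise. A discrete version covers integer-valued returns. To our knowledge, these are the first matching upper and lower bounds for offline preference-based RL with an unknown link and general function approximation.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The letter $c$ denotes positive absolute constants. All functions are measurable.

**Episodic RL.** The MDP has horizon $H\ge2$ and arbitrary state and action spaces. The true reward $r$ maps trajectories to $[0,H]$. For a function $f$ of the trajectory, let $V_f(\pi)=\mathbb E_{\tau\sim\pi}f(\tau)$. The goal is to maximize $V=V_r$.

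**Offline Queries.** A query $w=(\mathcal D_1,\mathcal D_0)$ consists of two batches of $D$ trajectories. The main case is $D=1$. Let $\Delta f(w)$ be the average of $f$ over $\mathcal D_1$ minus its average over $\mathcal D_0$.

The agent receives i.i.d. queries $w_1,\dots,w_n$ from an unknown law $P$, each with one label $o_i\in\{0,1\}$. The two sides are shown in random order, so $P$ is invariant under swapping them. We write $P_n$ for the empirical law of the queries, and $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L^2(P)$ and $L^2(P_n)$.

**Reward Class.** The agent knows a finite class $\mathcal F$ of rewards with values in $[0,H]$. For a failure probability $\delta\in(0,1)$, set
$$\iota=\log(18|\mathcal F|/\delta),\qquad \epsilon_n=\kappa\sqrt{\iota/n},$$
where $\kappa\ge 2H$ is the constant in the assumptions below.

**Preference Feedback.** Given the queries, the labels are independent. We study two models. For $L\in[1/\kappa,\infty]$, let $\Sigma$ be the set of functions $\sigma:[-H,H]\to[0,1]$ such that
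$$(y-x)/\kappa\le\sigma(y)-\sigma(x)\le L(y-x)\qquad\text{for all }x<y .$$

**Assumption 1 (Unknown links).** Label $i$ has mean $\sigma_i(\Delta r(w_i))$. The functions $\sigma_i:[-H,H]\to[0,1]$ are unknown and are fixed before the queries are drawn. Their average $\bar\sigma=\frac1n\sum_i\sigma_i$ belongs to $\Sigma$. Some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-r\|_\infty\le 1/(2L\sqrt n)$.

The lower bound on the slope is the one commonly imposed on known links. When $L=\infty$, the link may be discontinuous and the last condition says that $r\in\mathcal F$. When $L<\infty$, the class may be a net of an infinite class.

**Assumption 2 (Correct sign only).** We have $r\in\mathcal F$. The conditional mean $p_i$ of label $i$ may depend on the queries in any way, provided that
$$\Delta r(w_i)\,(p_i-\tfrac12)\ge \Delta r(w_i)^2/\kappa .$$

Under Assumption 2, no link function need exist.

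## 3 Link-Free Elimination from Preference

For each $f\in\mathcal F$, let $K_f\subset[0,1]^n$ collect the label means that $f$ can explain. Under Assumptions 1 and 2 respectively,
$$K_f=\big\{(\sigma(\Delta f(w_i)))_{i\le n}:\sigma\in\Sigma\big\},$$
$$K_f=\big\{p\in[0,1]^n:\Delta f(w_i)(p_i-\tfrac12)\ge\Delta f(w_i)^2/\kappa\ \text{ for all }i\big\}.$$
Both sets are nonempty polytopes. For the first, a link can be interpolated linearly between the sample points and $\pm H$, so only finitely many slope constraints matter.

**Algorithm 1: `LiFE`**

1. For all $f,g\in\mathcal F$, compute the point $v_{fg}$ of least norm in $K_f-K_g$.
2. Eliminate $f$ if, for some $g$, the label vector $o$ satisfies
$$\langle v_{fg},o\rangle<\min_{p\in K_f}\langle v_{fg},p\rangle-2\sqrt\iota\,|v_{fg}| .$$
3. Return a surviving $\hat f$ with the largest $\|\Delta f\|_n$. If none survives, return any element.

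The algorithm has two components.

**Testing without Estimating the Link.** A Lipschitz link can in general be estimated only at rate $n^{-1/3}$. However, the sets $K_f$ are convex, so one hyperplane separates two rewards for all links at once. The union bound therefore runs over rewards only. Tests between convex hypotheses are due to Le Cam (1973) and Birgé (1983); see also Goldenshluger et al. (2015).

**Choosing the Scale.** An unknown link absorbs the scale of the reward, so a nearly constant candidate may survive. Step 3 ensures that the output varies at least about as much as the true reward.

## 4 Main Results

### 4.1 Definitions

A change of link distorts $\Delta r$ into some $h(\Delta r)$. The distortion is invisible if $h(\Delta r)$ is again a difference of rewards. It is harmless if $h$ is linear. Rigidity compares these two properties.

**Definition 1 (Rigidity).** The rigidity $\gamma(P,r)$ is the largest $\gamma\in[0,1]$ such that
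$$\gamma\,\min_{a\in\mathbb R}\|h(\Delta r)-a\Delta r\|^2\le\|h(\Delta r)-\Delta f\|^2\tag{1}$$
for all bounded $h:\mathbb R\to\mathbb R$ and all bounded functions $f$ of the trajectory.

The definition applies to any square-integrable $r$. A real random variable $U$ satisfies a *Poincaré inequality* with constant $c_P$ if $\operatorname{Var}F(U)\le c_P\,\mathbb E F'(U)^2$ for all Lipschitz $C^1$ functions $F$.

**Proposition 1.** *Let $D=1$ and $\Lambda=c_P/v$, where $v>0$.*

*(a) Suppose the two trajectories are i.i.d., and their return $U$ has variance $v$ and Poincaré constant $c_P$. Then $\gamma(P,r)\ge1/(1+8\Lambda)$.*

*(b) The same bound holds for integer-valued $U$ if the Poincaré inequality is replaced by $\operatorname{Var}F(U)\le c_P\,\mathbb E(F(U\pm1)-F(U))^2$, for both signs and all Lipschitz $F$.*

*(c) Suppose the trajectories share their initial state, such as a prompt, and are i.i.d. given it. If every conditional law of the return has variance at least $v$ and Poincaré constant at most $c_P$, then $\gamma(P,r)\ge c/\Lambda^4$.*

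Three consequences for i.i.d. trajectories are immediate.

- Log-concave laws on $\mathbb R$ have $c_P\le12v$ (Bobkov, 1999), so $\gamma\ge1/97$.
- If the return is a $G$-Lipschitz function of standard Gaussian noise driving the policy and the dynamics, then $c_P\le G^2$.
- A sum of $H$ independent fair $\{0,1\}$ rewards has $\Lambda\le2$ in (b), by the Efron–Stein inequality. Hence $\gamma\ge1/17$ at every horizon.

**Definition 2 (Accuracy and coverage).** A reward $\hat f$ is *$e$-accurate* if $\|\Delta\hat f-a\Delta r\|\le e$ for some $a\ge1/2$. Given a reference policy $\pi_{\rm ref}$, the *coverage* $C_\pi$ is the least $C$ such that
$$|V_f(\pi)-V_f(\pi_{\rm ref})|\le\sqrt C\,\|\Delta f\|\qquad\text{for all bounded }f .$$

If the trajectories are drawn i.i.d. from $\pi_{\rm ref}$, possibly given a shared initial state, Cauchy–Schwarz gives $C_\pi\le\frac D2\chi^2(\pi\|\pi_{\rm ref})$. Here the divergence is between trajectory laws.

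### 4.2 Convergence Rate

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, the output of `LiFE` is $e$-accurate with*
$$e=52\,\kappa\sqrt{\frac{\log(18|\mathcal F|/\delta)}{\gamma(P,r)\,n}} .$$
*If $L<\infty$, then on the same event it is also $e$-accurate with*
$$e=\frac{52\,\epsilon_n+6\kappa L\,\|\Delta r-\Delta\tilde r\|}{\sqrt{\gamma(P,\tilde r)}}\tag{2}$$
*for every square-integrable function $\tilde r$ of a trajectory and an independent random seed attached to it.*

Policy optimization with $\hat f$ needs no further labels.

**Corollary 1.** *Let $\hat f$ be $e$-accurate.*

*(a) If $\hat\pi$ maximizes $V_{\hat f}$ over a class $\Pi$ on which $C_\pi\le C$, then $\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi)\le4\sqrt C\,e$.*

*(b) If $\hat\pi$ maximizes $V_{\hat f}(\pi)-e\sqrt{C_\pi}$, then $V(\pi)-V(\hat\pi)\le4\sqrt{C_\pi}\,e$ for every $\pi$.*

**Insights.** An $\epsilon$-optimal policy in $\Pi$ is obtained from
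$$n=O\Big(\underbrace{\frac{\kappa^2C\,\iota}{\epsilon^2}}_{\text{known link}}\cdot\underbrace{\frac1\gamma}_{\text{price}}\Big)$$
comparisons. There is no burn-in and no term for the complexity of the link. `LiFE` does not need to know $\gamma$.

**Approximately Rigid Returns.** Suppose $D=1$ and the trajectories are i.i.d. Then $\tilde r$ can be given any law with finite variance, with $\|\Delta r-\Delta\tilde r\|$ at most $\sqrt2$ times the $W_2$ distance between the two return laws. Bound (2) therefore applies to finite trajectory spaces whose returns are close to, say, a Gaussian law.

### 4.3 Lower Bounds

**Theorem 2.** *Let $D=1$ and $\kappa\ge16H$. Each instance below uses a single smooth link with $\sigma(-x)=1-\sigma(x)$ and slopes in $[1/\kappa,4/\kappa]$.*

*(a) Fix any $P$ and $r$, and any $\gamma'$ with $\gamma(P,r)<\gamma'\le1/2$. For all sufficiently small $\epsilon$, there are two reward–link pairs, one with reward $r$, such that the following holds. If $n\le c\kappa^2/(\gamma'\epsilon^2)$, every estimator fails to be $\epsilon$-accurate with probability at least $3/8$ under one of them.*

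*(b) Let $k\in\mathbb N$, $C\ge2$, $0<\gamma\le1/485$ and $\epsilon\le cH/k$. There are an MDP with known dynamics, a law $P$ with $C_\pi\le C$ for all $\pi$, and $2^k$ reward–link pairs of rigidity at least $\gamma$ such that the following holds. If*
$$n\le c\,\frac{\kappa^2Ck}{\gamma\epsilon^2},$$
*every algorithm fails to return an $\epsilon$-optimal policy with probability at least $1/8$ under one of them.*

Part (b) matches Theorem 1 and Corollary 1 in all parameters. Together with Theorem 1, part (a) shows that $\gamma>0$ is exactly the condition for locally recovering the reward at rate $n^{-1/2}$, uniformly over classes of a fixed size.

### 4.4 Learning from the Sign Alone

**Theorem 3.** *Suppose Assumption 2 holds and all trajectories in a query are i.i.d. Suppose their return has a density between $1/(bH)$ and $b/H$ on $[0,H]$.*

*(a) If $D=2$, then with probability at least $1-\delta$ the output of `LiFE` is $e$-accurate with $e=c_b(\kappa^2H\iota/n)^{1/3}$. The constant $c_b$ depends only on $b$.*

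*For every $\kappa\ge16H$, there are families of such instances, with $b=2$ and $C_\pi\le1$ for all $\pi$, on which the following hold.*

*(b) If $D=2$, $|\mathcal F|=2^k$, $\epsilon\le cH$ and $n\le c\kappa^2Hk/\epsilon^3$, every algorithm fails to be $\epsilon$-optimal with probability at least $1/8$ on some instance.*

*(c) If $D=1$ and $|\mathcal F|=2$, every algorithm has expected suboptimality at least $cH$ on some instance, for every $n$.*

**Preference Oracle Quality.** Assumption 2 includes every link allowed by Zhang and Ying (2025). Such a link is increasing and antisymmetric, has $\sigma'(0)>0$, and has an $L_2$-Lipschitz derivative. For $x\ge0$ it satisfies
$$\sigma(x)-\tfrac12\ge\tfrac12\sigma'(0)\min\{x,\sigma'(0)/L_2\}.$$
So one may take $\kappa=\max\{2H,\,2/\sigma'(0),\,2L_2H/\sigma'(0)^2\}$. For regular returns and a realizable class, batches of two thus leave no residual error.

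**Proof Roadmap and Technical Challenges.** The tests show that each survivor satisfies $\Delta f\approx h(\Delta r)$ on the sample, for some monotone $h$. Passing to the population by covering all monotone functions would lose the parametric rate. We instead decompose the squared error into threshold losses, which form nested families. Rigidity then forces $h$ to be nearly linear.

For Proposition 1, we construct a function that is orthogonal to every $h(\Delta r)$ but detects the nonlinear part of a reward. For Theorem 3, a comparison of two batches of two is a comparison of two return differences. The main difficulty there is that the relation between $\Delta f$ and $\Delta r$ may have jumps. We show that the jumps account for only a small fraction of the total error.

## 5 Conclusion

For offline preference data, an unknown link multiplies the minimax sample complexity by the inverse rigidity of the returns. This factor is a constant for broad families of return distributions. If only the sign of the preference is reliable, batches of two are necessary and, for regular returns, sufficient.

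These results are statistical. `LiFE` solves $|\mathcal F|^2$ convex programs and takes the slope bounds as input. Unlike `Sign-SZPO`, it uses a reward class. Attaining the same rates with a standard optimization oracle remains open.

## Appendix A Related Works

**Preference-based RL with a Known Link.** Zhu et al. (2023) analyze offline learning with linear rewards, and Zhan et al. (2024) treat general classes. Our coverage coefficient and Corollary 1 follow their approach. Wang et al. (2023) reduce online learning with a known link to reward-based RL.

**RL with an Unknown Link.** `Sign-SZPO` is online and needs no reward class, but its guarantee is local and depends on the batch size. Nash learning (Munos et al., 2024) avoids links by changing the objective.

The closest work is Kallus (2025), who derives qualitative identification from Cauchy's functional equation. His rate for the orthogonalized learner holds for large $n$. It assumes, for every candidate index, smooth regression functions and a margin comparing nonparametric with linear fit. Rigidity plays the role of that margin. It concerns only the true reward and $P$, and we prove both lower bounds on it and its necessity.

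**Semiparametric Binary Choice.** For linear indices, estimation with an unknown link is classical (Cosslett, 1983; Klein and Spady, 1993; Groeneboom and Hendrickx, 2018). Identification there comes from linearity of the index. Measuring lost information by an angle between subspaces is also classical (Bickel et al., 1993), and $\gamma$ is the squared sine of such an angle. Assumption 2 is a quantitative form of Manski's (1975) model, where cube-root rates are known for linear indices (Kim and Pollard, 1990).

**Cardinal Utility and Projection Inequalities.** That the ordering of differences can determine a cardinal utility goes back to Debreu (1958). Ellenberg and Jain (2019) give quantitative results for noiseless ordinal embedding. Johnson and Barron (2004) prove a projection inequality for sums under a Poincaré inequality and finite Fisher information. Proposition 1 follows their idea but removes the Fisher information, which is infinite for uniform and discrete returns. It uses Stein kernels, constructed as in Courtade et al. (2019).

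## Appendix B Discussions

Both examples use single i.i.d. trajectories.

**An Instance with Zero Rigidity.** Let the returns have support $\{0,1,2,5\}$, the values in the example of Zhang and Ying (2025). Take $h(x)=\operatorname{sign}(x)\mathbf 1\{|x|\ge3\}$ and $f=\mathbf 1\{r=5\}$. Then $h(\Delta r)=\Delta f$, but $h$ is not linear on the support of $\Delta r$. Hence $\gamma=0$.

**Sharpness of Proposition 1(a).** Put mass $1-p$ uniformly on $[0,1]\cup[4,5]$ and mass $p\le1/2$ uniformly on $[1,4]$. The density is at least $p/3$, so $\Lambda=O(1/p)$. Take $h(x)=\operatorname{sign}(x)\mathbf 1\{|x|>2\}$ and $f=\mathbf 1\{r>2\}$. Then $h(\Delta r)=\Delta f$ except with probability $2p$, while $h(\Delta r)$ stays at a constant distance from all multiples of $\Delta r$. Thus $\gamma=O(p)=O(1/\Lambda)$.

## Appendix C Proof of Proposition 1

Both sides of (1) are continuous in $h(\Delta r)\in L^2(P)$. We may therefore take $h$ smooth with compact support.

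### C.1 Independent Trajectories

Let $U,U'$ be the two returns, $X=U-U'$, and $\ell(u)=u-\mathbb EU$. Define
$$g(u)=\tfrac12\,\mathbb E[h(u-U')-h(U'-u)],\qquad R=h(X)-g(U)+g(U').$$
Then $\mathbb Eg(U)=0$. For every square-integrable $f$, independence gives
$$\mathbb E[h(X)\Delta f]=2\,\mathbb E[f(\tau)g(r(\tau))]=\mathbb E[(g(U)-g(U'))\Delta f].$$
So $R$ is orthogonal to every $\Delta f$, and $\|h(X)-\Delta f\|\ge\|R\|$.

Write $g=a\ell+\phi$, where $\phi(U)$ is orthogonal to $1$ and $U$. Then
$$\|h(X)-aX\|^2=\|R\|^2+2\|\phi(U)\|^2.\tag{3}$$
It remains to show that $\|\phi(U)\|^2\le4\Lambda\|R\|^2$.

Let $\psi(U)$ be centered and square-integrable. By the Poincaré inequality, the map $F'(U)\mapsto\mathbb E[\psi(U)F(U)]$ is a well-defined linear functional of norm at most $\sqrt{c_P}\|\psi(U)\|$. The Riesz theorem gives a function $S_\psi$ with
$$\mathbb E[\psi(U)F(U)]=\mathbb E[S_\psi(U)F'(U)],\qquad\|S_\psi(U)\|\le\sqrt{c_P}\,\|\psi(U)\|.\tag{4}$$
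Taking $F=\ell$ shows that $\mathbb ES_\ell(U)=v$ and $\mathbb ES_\phi(U)=0$. Now set
$$T=\phi(U)S_\ell(U')+S_\phi(U)\ell(U').$$
By (4), $\|T\|\le2\sqrt{c_Pv}\,\|\phi(U)\|$. Apply (4) in the variable $U$ to the first term of $T$, and in $U'$ to the second. This gives
$$\mathbb E[Th(X)]=\mathbb E[S_\phi(U)S_\ell(U')h'(X)]-\mathbb E[S_\phi(U)S_\ell(U')h'(X)]=0.\tag{5}$$
Independence gives $\mathbb E[Tg(U)]=v\|\phi(U)\|^2$ and $\mathbb E[Tg(U')]=0$. Therefore
$$v\|\phi(U)\|^2=-\mathbb E[TR]\le2\sqrt{c_Pv}\,\|\phi(U)\|\,\|R\|,$$
which proves (a).

For (b), construct $S_\phi$ from the forward difference $F(u+1)-F(u)$, and $S_\ell$ from the backward difference $F(u)-F(u-1)$. Then (5) holds with $h(X+1)-h(X)$ in place of $h'(X)$. The rest is unchanged.

### C.2 Shared Initial States

Condition on the initial state $s$. Let $e_s^2=\min_a\mathbb E_s(h(X)-aX)^2$, attained at $a_s$. Since $\Lambda\ge1$, part (a) gives
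$$e_s^2\le9\Lambda\,\mathbb E_s(h(X)-\Delta f)^2 .$$
We compare $a_s$ with $\bar a=\frac2v\int_0^{\sqrt v}h$, which does not depend on $s$.

Given $s$, the variable $X$ is symmetric and has Poincaré constant at most $2c_P$, by the Efron–Stein inequality. By truncation, the inequality extends to all $C^1$ functions with square-integrable derivative. Let $m=\mathbb E_sX^2\in[2v,2c_P]$. Taking $F(x)=x^2$ gives $\mathbb E_sX^4\le m^2+8c_Pm$. The Paley–Zygmund inequality and symmetry then yield $\mathbb P_s(X\ge\sqrt v)\ge1/(40\Lambda)$.

Next take the nondecreasing function $F(x)=\int_0^x|h(y)-a_sy|\,dy$. We obtain
$$\frac{F(\sqrt v)^2}{80\Lambda}\le\mathbb P_s(X\ge\sqrt v)\,\mathbb P_s(X\le0)\,F(\sqrt v)^2\le\operatorname{Var}_sF(X)\le2c_Pe_s^2 .$$
Since $|a_s-\bar a|\,v/2\le F(\sqrt v)$, it follows that $(a_s-\bar a)^2m\le1280\Lambda^3e_s^2$. Hence
$$\mathbb E_s(h(X)-\bar aX)^2=e_s^2+(a_s-\bar a)^2m\le1281\Lambda^3e_s^2 .$$
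Averaging over $s$ proves (c). ∎

## Appendix D Proof of Theorem 1

### D.1 Fundamental Lemmas

Under Assumption 1, let $p_i=\bar\sigma(\Delta r(w_i))$. Under Assumption 2, let $p_i$ be the conditional mean of $o_i$, and let $f^\circ=r$.

**Lemma 1.** *Under either assumption, for fixed $f$ and $g$,*
$$\mathbb P\big(|\langle v_{fg},o-p\rangle|>\sqrt\iota\,|v_{fg}|\big)\le2e^{-\iota}.$$

**Proof.** The vector $v=v_{fg}$ depends only on the queries. Under Assumption 2, the claim is Hoeffding's inequality.

Under Assumption 1, the event does not depend on the order of the data. We may thus reorder the data by an independent uniform permutation $\rho$. The reordered queries are independent of $\rho$, and label $i$ now uses the link $\sigma_{\rho(i)}$. Condition on these queries.

The permanent inequality of Carlen et al. (2006) states that, for nonnegative functions $\varphi_i$ on $\{1,\dots,n\}$,
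$$\mathbb E\prod_i\varphi_i(\rho(i))\le\prod_i\Big(\frac1n\sum_j\varphi_i(j)^2\Big)^{1/2}.$$
Take $\varphi_i(j)=\mathbb E[e^{tv_i(o_i-p_i)}\mid\rho(i)=j]$. Marginally, $o_i$ is Bernoulli with mean $p_i$. Jensen's inequality and Hoeffding's lemma give
$$\frac1n\sum_j\varphi_i(j)^2\le\mathbb Ee^{2tv_i(o_i-p_i)}\le e^{t^2v_i^2/2}.$$
Hence $\mathbb Ee^{t\langle v,o-p\rangle}\le e^{t^2|v|^2/4}$, and the Chernoff bound applies. ∎

**Lemma 2.** *Under either assumption, with probability at least $1-2|\mathcal F|e^{-\iota}$, the reward $f^\circ$ survives and every survivor $f$ has $|v_{ff^\circ}|\le4\sqrt\iota$.*

**Proof.** There is $p^\circ\in K_{f^\circ}$ with $|p^\circ-p|\le1\le\sqrt\iota$. Take $p_i^\circ=\bar\sigma(\Delta f^\circ(w_i))$ under Assumption 1, and $p^\circ=p$ under Assumption 2. By Lemma 1 and a union bound, with the stated probability,
$$|\langle v_{ff^\circ},o-p^\circ\rangle|\le2\sqrt\iota\,|v_{ff^\circ}|\qquad\text{for all }f .$$
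Since $v_{f^\circ f}=-v_{ff^\circ}$ and $p^\circ\in K_{f^\circ}$, the reward $f^\circ$ passes every test.

Let $f$ survive, and put $v=v_{ff^\circ}$. Because $v$ has least norm in a convex set, $\langle v,q-p^\circ\rangle\ge|v|^2$ for all $q\in K_f$. Therefore
$$|v|^2-2\sqrt\iota\,|v|\le\langle v,o-p^\circ\rangle\le2\sqrt\iota\,|v| .\qquad∎$$

**Lemma 3.** *Fix functions $X,Y$ of the query with $|Y|\le H$. With probability at least $1-14e^{-\iota}$, every nondecreasing $h:\mathbb R\to[-H,H]$ satisfies*
$$\|Y-h(X)\|^2\le2\|Y-h(X)\|_n^2+32H^2\iota/n .$$

**Proof.** We use the threshold decomposition of the squared loss (compare Schervish, 1989):
$$(Y-h(X))^2=2\int_{-H}^H\Big[(Y-t)_+\mathbf 1\{h(X)\le t\}+(t-Y)_+\mathbf 1\{h(X)>t\}\Big]dt.\tag{6}$$
Fix $t$. For a lower half-line $I$, which may be open, closed, empty or all of $\mathbb R$, let
$$\ell_I=\frac{(Y-t)_+}{2H}\mathbf 1\{X\in I\},\qquad Z_t^-=\sup_I\,n(P\ell_I-2P_n\ell_I).$$
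Define $Z_t^+$ in the same way from $(t-Y)_+$ and upper half-lines.

For any fixed $\ell$ with values in $[0,1]$, convexity of the exponential gives
$$\mathbb Ee^{-nP_n\ell}\le e^{-(1-1/e)\,nP\ell}.\tag{7}$$
For an integer $m\ge0$, let $I_m$ be the intersection of all half-lines with $nP\ell_I\ge m$, if there are any. These sets are nested, so continuity from above gives $nP\ell_{I_m}\ge m$. If $m\le nP\ell_I<m+1$, then $I\supset I_m$, and so
$$n(P\ell_I-2P_n\ell_I)\le m+1-2nP_n\ell_{I_m}.$$
By (7),
$$\mathbb Ee^{Z_t^-/2}\le\sum_{m\ge0}e^{(m+1)/2-(1-1/e)m}\le14 .$$
The same bound holds for $Z_t^+$.

Let $\bar Z=\frac1{4H}\int_{-H}^H(Z_t^-+Z_t^+)\,dt$. Jensen's inequality gives $\mathbb Ee^{\bar Z/2}\le14$, so $\bar Z\le2\iota$ with the stated probability. By (6), every nondecreasing $h$ satisfies $\|Y-h(X)\|^2-2\|Y-h(X)\|_n^2\le16H^2\bar Z/n$. ∎

**Lemma 4.** *Under either assumption, the following holds with probability at least $1-2|\mathcal F|e^{-\iota}$. If $f^\circ$ survives and $\|\Delta\hat f-a\Delta r\|\le e$ for some $a\ge0$, then $\hat f$ is $(2e+4\epsilon_n)$-accurate.*

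**Proof.** Let $u=H\sqrt{\iota/n}\le\epsilon_n/2$. With the stated probability, Bernstein's inequality gives
$$\big|\|\Delta f\|_n^2-\|\Delta f\|^2\big|\le\sqrt2\,u\|\Delta f\|+\tfrac23u^2\qquad\text{for all }f\in\mathcal F .$$
Treating the cases $\|\Delta f\|\ge u$ and $\|\Delta f\|<u$ separately, we get $\big|\|\Delta f\|_n-\|\Delta f\|\big|\le3u$. Also, $\|\Delta f^\circ-\Delta r\|\le\epsilon_n$. Step 3 of the algorithm therefore ensures that $\|\Delta\hat f\|\ge\|\Delta r\|-4\epsilon_n$.

If $a\ge1/2$, there is nothing to prove. Otherwise $\|\Delta\hat f\|\le\frac12\|\Delta r\|+e$, so $\frac12\|\Delta r\|\le e+4\epsilon_n$. Then
$$\|\Delta\hat f-\tfrac12\Delta r\|\le e+\tfrac12\|\Delta r\|\le2e+4\epsilon_n .\qquad∎$$

### D.2 Proof of Convergence Rate

Work on the events of Lemmas 2 and 4, and of Lemma 3 with $X=\Delta r$ and $Y=\Delta f$ for every $f\in\mathcal F$. They hold together with probability at least $1-18|\mathcal F|e^{-\iota}=1-\delta$.

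By Lemma 2, there are $\sigma,\tilde\sigma\in\Sigma$ with $\|\sigma(\Delta\hat f)-\tilde\sigma(\Delta f^\circ)\|_n\le4\sqrt{\iota/n}$. Replacing $f^\circ$ by $r$ adds at most $1/\sqrt n$.

The function $\sigma$ has a nondecreasing, $\kappa$-Lipschitz left inverse $\sigma^{-1}:[0,1]\to[-H,H]$. Let $h=\sigma^{-1}\circ\tilde\sigma$, extended by constants outside $[-H,H]$. It is nondecreasing and $\kappa L$-Lipschitz, and $\|\Delta\hat f-h(\Delta r)\|_n\le5\epsilon_n$. Lemma 3 and $\kappa\ge2H$ give
$$\|\Delta\hat f-h(\Delta r)\|\le\sqrt{50+8}\;\epsilon_n\le8\epsilon_n .$$

Fix $\tilde r$ and put $\gamma=\gamma(P,\tilde r)$. Let $\eta=\kappa L\|\Delta r-\Delta\tilde r\|$. For the first claim of the theorem, take $\tilde r=r$ and $\eta=0$. With $e_0=8\epsilon_n+\eta$, we have $\|\Delta\hat f-h(\Delta\tilde r)\|\le e_0$.

Let $a\Delta\tilde r$ be the orthogonal projection of $h(\Delta\tilde r)$ on the span of $\Delta\tilde r$, with $a=0$ if $\Delta\tilde r=0$. Since $\Delta\tilde r$ is symmetric and $h$ is nondecreasing and $\kappa L$-Lipschitz, we have $0\le a\le\kappa L$. Definition 1 gives $\|h(\Delta\tilde r)-a\Delta\tilde r\|\le e_0/\sqrt\gamma$. Hence
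$$\|\Delta\hat f-a\Delta r\|\le e_0+e_0/\sqrt\gamma+\eta\le3e_0/\sqrt\gamma .$$
By Lemma 4, $\hat f$ is accurate to within $6e_0/\sqrt\gamma+4\epsilon_n\le(52\epsilon_n+6\eta)/\sqrt\gamma$. ∎

## Appendix E Proof of Corollary 1

Let $J_f(\pi)=V_f(\pi)-V_f(\pi_{\rm ref})$. Applying Definition 2 to $\hat f-ar$ gives
$$|J_{\hat f}(\pi)-aJ_r(\pi)|\le e\sqrt{C_\pi}\qquad\text{for all }\pi .$$
In case (a), this yields $a(V(\pi)-V(\hat\pi))\le2e\sqrt C$. In case (b),
$$aJ_r(\hat\pi)\ge J_{\hat f}(\hat\pi)-e\sqrt{C_{\hat\pi}}\ge J_{\hat f}(\pi)-e\sqrt{C_\pi}\ge aJ_r(\pi)-2e\sqrt{C_\pi}.$$
Dividing by $a\ge1/2$ proves both claims. ∎

## Appendix F Proof of Theorem 2

### F.1 Preliminary Facts

In this appendix and the next, we divide rewards, $\kappa$ and $\epsilon$ by $H$, so returns lie in $[0,1]$. Short episodes are padded with dummy steps. We use three facts.

**(F1)** If $p,q\in[1/4,3/4]$, then $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le6(p-q)^2$.

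**(F2)** It suffices to check (1) for odd $h$. Indeed, the even part of $h(\Delta r)$ is invariant under swapping the sides, while the odd part, $\Delta f$ and $\Delta r$ change sign. The even part therefore adds the same amount to both squared norms in (1), and $\gamma\le1$.

**(F3) Assouad's argument.** Consider instances indexed by $\omega\in\{\pm1\}^k$, in which $\omega_j$ is the better action at state $j$. Let $W=\frac1k\sum_j\hat\pi(-\omega_j\mid j)$. Suppose that flipping one coordinate changes the law of the data by at most $1/2$ in KL divergence, and hence by at most $1/2$ in total variation. Averaging over $\omega$ shows that $\mathbb E_\omega W\ge1/4$ for some $\omega$. For that instance, $\mathbb P_\omega(W>1/8)\ge1/8$.

### F.2 Proof of Part (a)

Inequality (1) fails with constant $\gamma'$. By (F2), approximation and scaling, there are an odd, smooth, compactly supported $h$ and a bounded $g\ge0$ such that
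$$\min_a\|h(\Delta r)-a\Delta r\|=1,\qquad\|h(\Delta r)-\Delta g\|^2<\gamma' .$$
Let $t=20\epsilon$ and $m=1+t\|g\|_\infty$. The first instance has reward $r$ and link $\frac12+\frac2\kappa(x+th(x))$. The second has reward $r'=(r+tg)/m$ and link $\frac12+\frac{2m}\kappa x$. For small $t$, both links have slopes in $[1/\kappa,4/\kappa]$ and values in $[1/4,3/4]$.

The label means differ by $\frac{2t}\kappa(h(\Delta r)-\Delta g)$. By (F1), the KL divergence between the data laws is at most $24nt^2\gamma'/\kappa^2$. For a small enough $c$, their total variation distance is at most $1/4$.

The distance from $\Delta r'$ to the span of $\Delta r$ is at least $t(1-\sqrt{\gamma'})/m$, which exceeds $4\epsilon$ for small $\epsilon$. A reward that is $\epsilon$-accurate for both instances would make this distance at most $4\epsilon$. The two success events are thus disjoint, and their probabilities sum to at most $5/4$. ∎

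### F.3 Proof of Part (b)

Fix a smooth $\psi\ne0$, compactly supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=\int x\psi(x)\,dx=0$. Let $m_\psi=\int\psi^2$ and $t=16\epsilon/m_\psi$. For $\omega\in\{\pm1\}^k$, define
$$\rho_\omega(x)=x+t\sum_{j=1}^k\omega_j\psi(kx-j+1)\qquad(x\ge0),$$
and extend it to an odd function. Since $\epsilon\le c/k$, we have $\rho_\omega'\in[1/2,3/2]$. Each $\rho_\omega$ maps the cell $I_j=[(j-1)/k,\,j/k]$ onto itself.

**The MDP.** There are three kinds of trajectories.

- *Lottery.* With probability $1/2$, the initial state $j$ is uniform on $\{1,\dots,k\}$. The agent picks $u\in\{\pm1\}$. The next state $x\in I_j$ has density $k(1+u\psi(kx-j+1))$, and the return is $\rho_\omega(x)/2$.
- *Calibration.* With probability $1/4$, the agent has no choice. The next state $y$ is uniform on $[0,1]$, and the return is $y$.
- *Null.* With probability $1/4$, the trajectory is fixed and has return $0$.

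At state $j$, action $u$ has expected return $\frac12u\,\omega_jtm_\psi$ plus a term that does not depend on $u$. The suboptimality of $\hat\pi$ is therefore $Wtm_\psi/2=8\epsilon W$.

**The queries.** Let $\pi_{\rm ref}$ be the uniform policy, under which $x$ is uniform on $[0,1]$. Put $q=1/C$ and $\lambda=485\gamma\le1$. With probability $q$, a query compares a lottery trajectory of $\pi_{\rm ref}$ with the null trajectory, in random order. With probability $q\lambda$, it compares two independent calibration trajectories. Otherwise it compares the null trajectory with itself.

**Coverage.** On lottery trajectories, the likelihood ratio of any $\pi$ to $\pi_{\rm ref}$ has mean one and lies in $[0,2]$. Subtracting $f(\text{null})$ and using Cauchy–Schwarz gives $|V_f(\pi)-V_f(\pi_{\rm ref})|\le\|\Delta f\|/\sqrt q$. So $C_\pi\le C$.

**Rigidity.** Let $h$ be odd. Let $Q$ be the minimum over $a$ of the mean of $(h(\Delta r)-a\Delta r)^2$ on calibration queries. The uniform law is log-concave, so Proposition 1 gives $\|h(\Delta r)-\Delta f\|^2\ge q\lambda Q/97$.

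On lottery queries, $|\Delta r|$ lies in $[0,1/2]$ and has density at most $4$. On calibration queries, its density on that interval is at least $1$. Hence
$$\min_a\|h(\Delta r)-a\Delta r\|^2\le q\lambda Q+4qQ\le5qQ .$$
By (F2), the rigidity is at least $\lambda/485=\gamma$.

**Information.** Use the link $\sigma_\omega(z)=\frac12+\rho_\omega^{-1}(2z)/\kappa$, which has the required slopes and values in $[1/4,3/4]$. On a lottery query, the label mean is $\frac12\pm x/\kappa$ for every $\omega$. Only calibration queries are informative.

Flipping $\omega_j$ changes their label mean by at most $2t/\kappa$, and only when $2|\Delta r|\in I_j$. That event has conditional probability at most $1/k$. By (F1), the KL divergence is at most $24nq\lambda t^2/(k\kappa^2)$. This is at most $1/2$ under the stated bound on $n$, and (F3) completes the proof. ∎

## Appendix G Proof of Theorem 3

Returns again lie in $[0,1]$. The notation $\lesssim$ hides constants that depend only on $b$.

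### G.1 Stability of the Ordering of Differences

**Lemma 5.** *Let $\tau,\tau'$ be i.i.d., with $r(\tau)$ having a density in $[1/b,b]$ on $[0,1]$. Let $f$ take values in $[0,1]$. Put $X=r(\tau)-r(\tau')$ and $Y=f(\tau)-f(\tau')$. For two independent copies of $(X,Y)$, let*
$$\xi^2=\mathbb E\big[(Y_1-Y_2)_+^2\,\mathbf 1\{X_1<X_2\}\big].$$
*Then $\|Y-aX\|_2\lesssim\xi^{2/3}$ for some $a\ge0$.*

**Proof.** Let $a\in\mathbb R$ minimize $E=\|Y-aX\|_2$. Then $|a|\lesssim1$ and $E\le1$.

*Step 1: small differences control the error.* We claim that for every bounded $h$,
$$E^2\lesssim Q:=\mathbb E\big[(Y-h(X))^2\,\mathbf 1\{|X|\le\tfrac12\}\big].\tag{8}$$
Let $J$ be one of $[0,\frac12]$, $[\frac14,\frac34]$ and $[\frac12,1]$. Condition both returns to lie in $J$. The conditional density is bounded above and below, so its ratio $\Lambda$ is $\lesssim1$. Proposition 1(a) and the triangle inequality give an affine function $\ell_J$ with
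$$\mathbb E\big[(f(\tau)-\ell_J(r(\tau)))^2\,\mathbf 1\{r(\tau)\in J\}\big]\lesssim Q .$$
Adjacent intervals overlap in length $1/4$, and all norms on affine functions are equivalent. The three functions $\ell_J$ thus differ by $\lesssim\sqrt Q$ uniformly on $[0,1]$. This proves (8).

*Step 2: discretization.* Let $M\ge1$ be an integer, and let $N\ge4M+8$ be a multiple of $4$. For $-3N/4\le j<3N/4$, let $I_j=[j/N,(j+1)/N)$. Each $\mathbb P(X\in I_j)$ is of order $1/N$.

Let the $B_j$ be independent, with $B_j$ distributed as $Y$ given $X\in I_j$. Define
$$m_j=\mathbb EB_j,\qquad u_j=(m_{j+1}-m_j)_+,\qquad d_j=\mathbb E(B_j-B_{j+1})_+^2 .$$
Restricting the expectation in $\xi^2$ to adjacent cells gives $\sum_jd_j\lesssim N^2\xi^2$. By Jensen's inequality,
$$\mathbb E(B_j-m_{j+1})_+^2\le d_j,\qquad\mathbb E(m_{j-1}-B_j)_+^2\le d_{j-1},\qquad(m_j-m_{j+1})_+^2\le d_j .$$
The first two bounds imply $\operatorname{Var}B_j\le2(d_j+d_{j-1}+u_j^2+u_{j-1}^2)$. Taking $h=m_j$ on $I_j$ in (8), we obtain
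$$E^2\lesssim N\xi^2+\frac1N\sum_{|j|\le N/2+1}u_j^2.\tag{9}$$

*Step 3: absorbing the jumps.* Each index lies in $M$ windows of $M$ consecutive indices. Since $u_j\ge0$,
$$\sum_{|j|\le N/2+1}u_j^2\le\frac1M\sum_{i=-N/2-M}^{N/2+1}\Big(\sum_{j=i}^{i+M-1}u_j\Big)^2.\tag{10}$$
Let $z_j=\mathbb E[Y-aX\mid X\in I_j]$, so that $\sum_jz_j^2\lesssim NE^2$. Telescoping gives
$$\sum_{j=i}^{i+M-1}u_j\le m_{i+M}-m_i+\sum_{j=i}^{i+M-1}\sqrt{d_j}\ \lesssim\ \frac MN+|z_i|+|z_{i+M}|+\Big(M\sum_{j=i}^{i+M-1}d_j\Big)^{1/2}.$$
Substitute this into (10), and then into (9). For a constant $c_1$ depending only on $b$, we get
$$E^2\le c_1\Big(\frac{E^2}M+\frac M{N^2}+MN\xi^2\Big).$$
Take $M=\lceil2c_1\rceil$ and move the first term to the left. For small $\xi>0$, choosing $N$ of order $\xi^{-2/3}$ gives $E\lesssim\xi^{2/3}$. For $\xi=0$, let $N\to\infty$. When $\xi$ is not small, the bound follows from $E\le1$.

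*Step 4: the sign.* Suppose $a<0$. The triangle inequality gives
$$\xi\ge|a|\,\|(X_2-X_1)_+\|_2-2E=|a|\,\|X\|_2-2E .$$
Then $\|Y\|_2\le\xi+3E\lesssim\xi^{2/3}$, so we may replace $a$ by $0$. ∎

### G.2 Proof of Part (a)

We may assume $\epsilon_n\le1$, since every reward in $\mathcal F$ is $2$-accurate. Let
$$\ell_f=(\Delta f)^2\,\mathbf 1\{\Delta f\,\Delta r<0\}.$$
In coordinate $i$, any point of $K_f$ and any point of $K_r$ differ by at least $\sqrt{\ell_f(w_i)}/\kappa$. By Lemma 2, every survivor has $P_n\ell_f\le16\epsilon_n^2$.

By (7) and Markov's inequality, $P\ell_f\le2P_n\ell_f+2\iota/n$ for all $f\in\mathcal F$, except with probability $|\mathcal F|e^{-\iota}$. Hence $P\ell_{\hat f}\le33\epsilon_n^2$.

For the query $(\{\tau_1,\tau_2\},\{\tau_3,\tau_4\})$, the pairs $(\tau_1,\tau_3)$ and $(\tau_4,\tau_2)$ are independent. In the notation of Lemma 5,
$$2\Delta r=X_1-X_2,\qquad2\Delta\hat f=Y_1-Y_2 .$$
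Thus $\xi^2\le4P\ell_{\hat f}\le132\epsilon_n^2$. Lemma 5 gives $a\ge0$ with $\|\Delta\hat f-a\Delta r\|\lesssim\epsilon_n^{2/3}$. Lemma 4 completes the proof, with total failure probability at most $5|\mathcal F|e^{-\iota}\le\delta$. ∎

### G.3 Proof of Part (b)

The initial state $j$ is uniform on $\{1,\dots,k\}$. The agent picks $u\in\{\pm1\}$, and the next state $x$ is uniform on $[0,1]$. The return is
$$r_\omega=x+t\,\omega_ju\,x(1-x),\qquad t=24\epsilon\le\tfrac12 .$$
Queries come from the uniform policy. The return density lies in $[1/2,2]$, and $C_\pi\le1$ for all $\pi$. The suboptimality is $Wt/3=8\epsilon W$.

Let $G$ be the difference of the batch averages of $x$, so that $|\Delta r_\omega-G|\le t/2$. Set the label mean to $\frac12+2G/\kappa$ if $|G|\ge t$, and to $\frac12+2\Delta r_\omega/\kappa$ otherwise. In the first case $\Delta r_\omega/G\in[1/2,3/2]$, so Assumption 2 holds in both cases.

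Flipping $\omega_j$ affects a query only if $|G|<t$ and one of its four trajectories starts at $j$. These events are independent, with probabilities at most $4t$ and $4/k$. The label mean then changes by at most $2t/\kappa$. By (F1), the KL divergence is at most $384nt^3/(k\kappa^2)$, and (F3) applies. ∎

### G.4 Proof of Part (c)

Take $\psi$ as in Appendix F.3, and let $t=1/(2\|\psi'\|_\infty)$. There is one initial state. Action $u\in\{\pm1\}$ leads to $x\in[0,1]$ with density $1+u\psi(x)$. The two rewards are $r_\pm=x\pm t\psi(x)$. Queries come from the uniform policy, so both return densities lie in $[1/2,2]$ and $C_\pi\le1$.

Under both rewards, give the pair $(x,x')$ the label mean $\frac12+2(x-x')/\kappa$. Assumption 2 holds because the slopes of $r_\pm$ lie in $[1/2,3/2]$. The data have the same law in the two instances. Their optimal actions are opposite, and the wrong action loses $2tm_\psi$. Every algorithm therefore has expected suboptimality at least $tm_\psi$ on one of them. ∎
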